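# Individual Rationality in Size-Constrained Hedonic Games with Many Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split the agents of an additively separable hedonic game into $k$ individually rational coalitions, each with its own lower and upper size bound. Fioravantes, Gahlawat, Melissinos, and Schierreich gave an FPT algorithm for the vertex cover number, the maximum weight, and $k$. For binary valuations they also gave an XP algorithm for the treewidth and $k$. They asked what happens on bounded treewidth when $k$ is unrestricted.

We replace $k$ by a weaker parameter in both results. First, the problem is FPT in the vertex cover number, the maximum absolute weight, and the *nesting depth* of the size intervals. This depth is one whenever sizes are prescribed exactly. Second, for unary weights the problem is in XP for the treewidth and the number of binary orders of magnitude among the size bounds. For unary weights and bounded treewidth, it is thus polynomial for balanced sizes or common bounds, and always quasi-polynomial.

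Unless FPT = W[1], neither new parameter can be dropped. For symmetric binary valuations, the problem is W[1]-hard for the vertex cover number. It is also W[1]-hard for $k$ with prescribed sizes and pathwidth at most 9.

## 1 Introduction

A university has to distribute its new students among tutorial rooms. Some students get along and some do not, and nobody should land in a group they would rather leave. Each room has a capacity and a minimum attendance. With hundreds of rooms, an algorithm exponential in their number is useless. Rooms tend to resemble one another, however, and one may hope to exploit this.

The task is modeled by an *additively separable hedonic game* [6] *with size-constrained coalitions* (ASHG-SCC). The requirement that nobody prefers to be alone is *individual rationality* (IR). Fioravantes et al. [12] introduced this problem together with its special case $k$-ASHG, where the $k$ coalitions only have to be non-empty. They proved that $k$-ASHG is FPT in the vertex cover number of the preference graph and the maximum weight. For binary valuations, they placed it in XP for the treewidth.

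Both proofs use the fact that a $k$-ASHG with many coalitions always has a solution. Size bounds destroy this property, so the corresponding results for ASHG-SCC take $k$ as a further parameter [12, Proposition 4.4 and Table 1]. The case of prescribed sizes, binary valuations, and bounded treewidth is posed there as an open question.

### 1.1 Our Contribution

We show that the difficulty is governed by the variety of the size bounds, which we measure in two ways.

- The *nesting depth* $\delta\le k$ is the length of a longest chain of size intervals, each strictly inside the previous one. It equals 1 for prescribed sizes, for a common lower bound, and for a common upper bound.
- The *number of scales* $\sigma\le 2k$ counts the distinct values of $\lfloor\log_2x\rfloor$ over all bounds $x$. It is at most 2 for balanced sizes and when all coalitions share one interval.

Table 1 lists the results. Since $k$-ASHG has $\delta=1$ and $\sigma\le2$, each algorithm implies both the $k$-ASHG and the ASHG-SCC version of the corresponding tractability result of [12].

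**Table 1.** Results for ASHG-SCC with $n$ agents, vertex cover number $\vartheta$, treewidth $t$, and maximum absolute weight $W$.

| Restrictions | Result | Reference |
|---|---|---|
| symmetric binary valuations | W[1]-hard for $\vartheta$ | Theorem 3.2 |
| symmetric binary valuations, prescribed sizes, pathwidth $\le9$ | W[1]-hard for $k$ | Theorem 3.3 |
| none | time $\delta^{\vartheta}(2\vartheta W)^{O(\vartheta^2)}n^{O(1)}$ | Theorem 4.1 |
| none | time $W^{O(t)}n^{O(t+\min\{k,\,t\sigma\})}$ | Theorem 5.1 |

Theorems 3.3 and 5.1 answer the open question. For binary valuations, prescribed sizes, and any fixed treewidth bound $t\ge9$, the problem is solvable in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $n^{o(\log n/\log\log n)}$. Hence, under ETH, it is neither polynomial nor NP-hard.

All results carry over to fractional and modified fractional games, where the same coalitions are IR [12, Lemma 3.1].

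### 1.2 Related Work

Besides [12], the closest work is by Schierreich and Schlotter [18]. For friend-oriented preferences they give an XP algorithm for $t+k$, and an FPT algorithm for $\vartheta$ when sizes are prescribed. Theorem 5.1 extends the former. The latter is incomparable with Theorem 4.1, because such preferences need unbounded weights. Other solution concepts have been studied with fixed sizes [4], balanced sizes [9], and common bounds [7].

If all nonzero weights are negative, IR partitions are proper colorings. Bodlaender and Fomin [5] proved that equitable coloring, and coloring with a common bound on class sizes, are polynomial on bounded treewidth. Theorem 5.1 extends this to arbitrary unary valuations.

We borrow several techniques. Forcing colors by gadgets of exponentially growing size is known from weighted coloring of trees [1, 2], which also has quasi-polynomial complexity. Numerical encodings like that of Lemma 3.1 are standard; see [14, 17]. The use of the Steinitz lemma to find short zero sums follows Eisenbrand and Weismantel [11]. The integer program in Section 4 and the dynamic program over tree decompositions in Section 5 are adapted from [12].

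## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. For parameterized complexity, treewidth, pathwidth, and nice tree decompositions, see [8].

### 2.1 Hedonic Games

An instance of ASHG-SCC has a set $N$ of $n$ agents and integer valuations $v_a(b)$ with $v_a(a)=0$. It also has $k\le n$ non-empty intervals $I_j=[\mathrm{lb}(j),\mathrm{ub}(j)]\subseteq[n]$. A set $Q\subseteq N$ is *IR* if every $a\in Q$ has *utility* $\sum_{b\in Q}v_a(b)\ge0$. A *solution* is a partition $(\pi_1,\dots,\pi_k)$ of $N$ into IR sets with $|\pi_j|\in I_j$. We ask whether one exists. Sizes are *prescribed* if $\mathrm{lb}=\mathrm{ub}$.

The preference graph $G$ joins $a$ and $b$ if $v_a(b)\ne0$ or $v_b(a)\neq0$. Every independent set of $G$ is IR. We assume that $G$ has an edge, and we put $W=\max|v_a(b)|$. Valuations are *binary* if $W=1$ and *symmetric* if always $v_a(b)=v_b(a)$. When both hold, pairs of value $1$ are *friends* and pairs of value $-1$ are *enemies*.

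### 2.2 Parameters of the Size Bounds

The *nesting depth* $\delta$ is the largest length of a sequence of indices along which $\mathrm{lb}$ strictly increases and $\mathrm{ub}$ strictly decreases. The *layer* of $j$ is the largest length of such a sequence starting at $j$. Layers are computable in polynomial time. We sort the indices lexicographically by $(\mathrm{lb},\mathrm{ub})$. Two intervals of one layer are never strictly nested, so

$$i<j\text{ in the same layer}\implies \mathrm{lb}(i)\le\mathrm{lb}(j)\text{ and }\mathrm{ub}(i)\le\mathrm{ub}(j).\tag{1}$$

The *scale* of a positive integer $x$ is $\lfloor\log_2x\rfloor$. A scale is *occupied* if it is the scale of some $\mathrm{lb}(j)$ or $\mathrm{ub}(j)$. The number $\sigma$ of occupied scales is at most $1+\log_2n$.

### 2.3 Known Results

**Fact 2.1** ([8, Chapter 7]). A graph of treewidth $t$ is $(t+1)$-colorable. For every vertex set $Z$, its vertices can be partitioned into $S,X,Y$ such that $|S|\le t+1$, no edge joins $X$ and $Y$, and $|X\cap Z|,|Y\cap Z|\le2|Z|/3$.

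**Fact 2.2** (Steinitz lemma [13]). Vectors in $\mathbb R^d$ with maximum norm at most $W$ and sum zero can be ordered so that all partial sums have maximum norm at most $dW$.

**Fact 2.3** (N-fold ILP [10]). Suppose the bounded variables of an integer program are partitioned into bricks. Suppose there are $r$ global equations and one local equation per brick, with coefficients of absolute value at most $W$. Then feasibility can be decided in time $(2rW)^{O(r^2)}$ times a polynomial in the input size.

An instance of 2-CSP consists of a graph whose vertices are variables over an alphabet $\Sigma$. Its $m$ edges are constraints, each listing the allowed pairs of values.

**Fact 2.4** ([16]; [15, Theorems 1.5 and 1.6]). Under ETH, 2-CSP on simple 3-regular bipartite graphs has no $f(m)|\Sigma|^{o(m/\log m)}$-time algorithm for any computable $f$. It also has no $2^{o(m^2/\log m)}$-time algorithm on such instances with $|\Sigma|\le2^m$.

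## 3 Varied Size Bounds Make the Problem Hard

Both reductions start from a problem we call **Edge Weighting**. We are given a simple 3-regular bipartite graph $H$ with $h$ edges, a unary integer $T\ge3$, and lists $A_e\subseteq[T]$. We must choose $x_e\in A_e$ so that $\sum_{e\ni u}x_e=T$ at every vertex $u$.

The values $T-1$ and $T$ can never be used, so we may assume that all lists contain both. The two sides of $H$, called left and right, have equal size.

**Lemma 3.1.** *2-CSP on simple bipartite graphs of minimum degree at least two reduces in polynomial time to Edge Weighting with $h=3m$ and $T=(|\Sigma|+1)^2$. In particular, Edge Weighting is W[1]-hard for $h$.*

*Proof.* Let $\Sigma=[B-1]$ and $T=B^2$. For each constraint $c$, create an edge $c^-c^+$. Its list consists of the numbers $T-\alpha-B\beta$ such that $c$ allows $\alpha$ for its left variable together with $\beta$ for its right variable.

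For a variable occurring in $c_1,\dots,c_d$, add the edges $c_i^+c_{i+1}^-$, with indices modulo $d$. Their list is $\Sigma$ for a left variable and $\{B\beta:\beta\in\Sigma\}$ for a right variable. The resulting graph is 3-regular and bipartite. It is simple because two constraints share at most one variable.

Suppose $c^-c^+$ has weight $T-\alpha-B\beta$. By uniqueness of base-$B$ representations, the equations at $c^-$ and $c^+$ hold exactly when the variable edges at both vertices have weights $\alpha$ and $B\beta$. So all edges of a variable get the same weight, and valid weightings correspond to satisfying assignments.

For W[1]-hardness, write Clique as a 2-CSP on a complete graph. Then subdivide each edge using a new variable and an equality constraint. ∎

Our first theorem shows that $k$ cannot simply be deleted from [12, Proposition 4.4]. The idea is that nested intervals, combined with a tight budget of empty seats, force coalition sizes into a chosen set.

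**Theorem 3.2.** *ASHG-SCC with symmetric binary valuations is W[1]-hard for the vertex cover number $\vartheta$. Under ETH, it has no $f(\vartheta)n^{o(\vartheta/\log\vartheta)}$-time algorithm for any computable $f$.*

*Proof.* Take an instance of Edge Weighting and identify $E(H)$ with $[h]$. We first merge the lists. Put

$$A'_e=\{a+3T\cdot4^e:a\in A_e\},\qquad Y=\bigcup_eA'_e,\qquad T_u=T+3T\sum_{e\ni u}4^e.$$

The sets $A'_e$ are disjoint. The numbers $T_u$ have the same sum $X$ on both sides of $H$, and $\max Y\le X$.

**Claim 3.1.** *The instance is positive if and only if there are $x_e\in Y$ with $\sum_{e\ni u}x_e=T_u$ for all $u$. Any such numbers are pairwise distinct.*

*Proof.* Shifting a valid weighting gives such numbers. Conversely, write $x_e=a_e+3T\cdot4^{\phi(e)}$ with $a_e\in A_{\phi(e)}$. The sum $\sum_{e\ni u}a_e$ lies in $[3T]$ and is congruent to $T$ modulo $3T$, so it equals $T$. Hence $\sum_{e\ni u}4^{\phi(e)}=\sum_{e\ni u}4^e$.

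Three summands cause no carry in base 4, so $\phi$ permutes the edges at $u$. Thus $\phi(e)$ has both endpoints of $e$, which gives $\phi(e)=e$. So $(a_e)$ is a valid weighting and $x_e\in A'_e$. ◀

**Construction.** For each edge $e=uw$, create a *guard* $g_e$ and two *balancers* $b_{e,u},b_{e,w}$. These $3h$ agents form a set $C$. For each vertex $u$, create $T_u$ *tokens of type $u$*. So far there are $n_0=3h+2X$ agents. We also add *fillers*, whose number is fixed below. The nonzero valuations are as follows.

- The guard $g_e$ is an enemy of the guards and balancers of all other edges, and of all tokens whose type is not an endpoint of $e$.
- For $e=uw$, the balancer $b_{e,u}$ is a friend of the tokens of type $u$ and an enemy of those of type $w$.
- Every filler is an enemy of every agent of $C$.

Thus $C$ is a vertex cover. Let $U=(h+1)(X+n_0)$. For each $y\in Y$ there is one coalition, with interval $[3+2y,\;3+U-y]$. Choose the number of fillers so that

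$$n=\sum_{y\in Y}(3+U-y)-(hU-3X).$$

Since $|Y|\ge2h\ge h+2$, we have $n\ge2U-(h+2)X\ge U+3>n_0$. Also $U\ge3X$, so the instance is well defined. The *vacancy* of a coalition is its upper bound minus its size. In every partition, the vacancies sum to $hU-3X$.

**Correctness.** Let $(x_e)$ be as in Claim 3.1. For $e=uw$, fill the coalition indexed by $x_e$ with $g_e$, its two balancers, and $x_e$ tokens of each of the types $u$ and $w$. All these agents have utility zero, and all tokens are used. The vacancies of these coalitions sum to $\sum_e(U-3x_e)=hU-3X$. Hence the fillers, which are independent, fill the other coalitions exactly to their upper bounds.

Conversely, consider a solution. Fillers have no friends, so a coalition meeting $C$ contains none. Its vacancy is therefore at least $U-X-n_0$. Any $h+1$ such coalitions would have total vacancy at least $hU$, so at most $h$ coalitions meet $C$.

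Guards have no friends either, so they lie in $h$ different coalitions. Each balancer must therefore join a guard, and it can only join its own. The other members of the coalition of $g_{uw}$ are tokens of types $u$ and $w$. The two balancers force these types to occur equally often, say $x_{uw}$ times each.

Let $y_e$ be the index of the coalition of $g_e$. Its lower bound gives $y_e\le x_e$. Counting tokens gives $\sum_{e\ni u}x_e\le T_u$, and so $\sum_ex_e\le X$. Vacancies are non-negative, hence

$$hU-3X\;\ge\;\sum_e(U-y_e-2x_e)\;\ge\;hU-3\sum_ex_e\;\ge\;hU-3X.$$

Equality holds throughout. Thus $x_e=y_e\in Y$ and $\sum_{e\ni u}x_e=T_u$ for all $u$, and Claim 3.1 applies.

The construction takes time $2^{O(h)}T^{O(1)}$ and has $\vartheta\le3h$. Lemma 3.1 and Fact 2.4 finish the proof. ∎

The second reduction uses many scales instead of nested intervals.

**Theorem 3.3.** *ASHG-SCC is W[1]-hard for $k$, even with symmetric binary valuations, prescribed sizes, and pathwidth at most 9. Under ETH, this case has no $f(k)n^{o(k/\log k)}$-time algorithm for any computable $f$, and no $n^{o(\log n/\log\log n)}$-time algorithm.*

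*Proof.* We first build a gadget that an IR coalition must contain entirely once it contains most of it.

**Anchor gadget.** Fix an integer *offset* $\beta$ and an integer *tolerance* $g\ge0$. Let $d=|\beta-1|$ and $M=3g+d+6$. Take agents $z_0,\dots,z_M$. Make $z_i,z_{i+1}$ enemies for $1\le i\le M-2$, and make $z_i,z_{i+2}$ friends for $0\le i\le M-2$. Call the $d$ agents $z_{M-1-d},\dots,z_{M-2}$ *special*.

- If $\beta<1$, each special agent is also an enemy of $z_0$ and a friend of $z_1$.
- If $\beta>1$, each special agent is also a friend of $z_0$ and an enemy of $z_1$. In addition, $z_1$ gets $d$ new friends of degree one.

Only the *terminal* $z_0$ will have neighbors outside the anchor. The anchor has at most $3g+2d+7$ agents. Within the whole anchor, the terminal has utility $\beta$ and everyone else has non-negative utility.

**Claim 3.2.** *An IR coalition $Q$ that misses at most $g$ agents of the anchor contains the whole anchor.*

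*Proof.* We use the following rule. If an agent has equally many friends and enemies, and $Q$ contains the agent and all its enemies, then $Q$ contains all its friends. Each of $z_2,\dots,z_{M-2}$ has equally many friends and enemies.

The non-special agents $z_1,\dots,z_{3g+3}$ form $g+1$ disjoint triples of consecutive agents. One of them, say $z_{i-1},z_i,z_{i+1}$, lies in $Q$. Applying the rule to $z_i,z_{i-1},\dots,z_2$ gives $z_0,\dots,z_{i+1}\in Q$.

In particular, $Q$ contains the extra enemy of every special agent. So we can apply the rule to $z_i,z_{i+1},\dots,z_{M-2}$ and obtain all of $z_0,\dots,z_M$. If $\beta>1$, applying it to $z_1$ gives the remaining agents. ◀

**Construction.** Take an instance of Edge Weighting. For each edge $e$ and each $a\in A_e$, create an *item*: a cycle of $3a$ agents in which consecutive agents are friends. One agent of each item is its *handle*. Let $D_e$ be the number of agents in the items of $e$, and let $\Delta=\sum_eD_e$.

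For each edge $e$ and each endpoint $u$ of $e$, create three anchors *owned by* $u$.

- Two have offset $D_e$. Their terminals are enemies of all agents in the items of $e$.
- The terminal of the third is a friend of all handles of $e$. Its offset is $-1$ if $u$ is a left vertex, and $-(|A_e|-1)$ otherwise.

Build these $6h$ anchors one after another. The tolerance of each is $\Delta$ plus the total size of all earlier anchors.

Put $r_u=3T$ for left vertices and $r_u=\sum_{e\ni u}D_e-3T$ for right vertices. These numbers are non-negative because $T\in A_e$, and they sum to $\Delta$. For each vertex $u$ there is a coalition $\pi_u$. Its prescribed size is $r_u$ plus the total size of the anchors owned by $u$.

**Correctness.** Given a valid weighting, put every anchor in its owner's coalition. For each edge $e$, give the item of $x_e$ to the left endpoint and all other items to the right endpoint. The sizes are as prescribed. Handles have utility one, and other item agents have utility zero. Terminals of offset $D_e$ meet at most $D_e$ enemies outside their anchors. The remaining terminals have utility zero. So this is a solution.

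Conversely, consider a solution. We show that each anchor lies in its owner's coalition, going from the last anchor to the first. Take an anchor with owner $u$ and tolerance $g$, and suppose all later anchors are placed correctly. Apart from the seats taken by later anchors, the coalitions other than $\pi_u$ have at most $g$ seats in total. So $\pi_u$ misses at most $g$ agents of the anchor, and Claim 3.2 applies.

Now let $u$ be an endpoint of $e$, and suppose $\pi_u$ contains a handle of $e$. Among the terminals in $\pi_u$, the handle has two enemies and one friend. Hence one of its cycle neighbors lies in $\pi_u$. Any non-handle agent of this item that lies in $\pi_u$ has two enemies there, so it needs both cycle neighbors. Thus $\pi_u$ contains the whole item.

The negative offsets force at least one handle of $e$ into the left coalition and at least $|A_e|-1$ into the right one. So exactly one item goes left, say that of $x_e$, and the others go right. The prescribed sizes now give $\sum_{e\ni u}x_e=T$ for all $u$.

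**Parameters.** Each component of $G$ lies within the items and the six anchors of one edge. Deleting the six terminals leaves cycles and anchors without terminals. Deleting $z_1$ from such an anchor leaves isolated agents and a subgraph of the square of a path. Cycles and squares of paths have pathwidth at most 2. So $G$ has pathwidth at most $6+1+2=9$.

Every anchor has $d\le\Delta\le g$, so each tolerance is at most 13 times the previous one. The construction therefore takes time $2^{O(h)}T^{O(1)}$, and $k=2h/3$. Lemma 3.1 and Fact 2.4 give the first two assertions.

If $|\Sigma|\le2^m$, then $n\le2^{O(m)}$. An $n^{o(\log n/\log\log n)}$-time algorithm would then solve 2-CSP in time $2^{o(m^2/\log m)}$, contrary to Fact 2.4. ∎

## 4 Small Vertex Cover and Shallow Nesting

Guessing the coalitions of the agents in a vertex cover costs $k^\vartheta$. We show that a short list of candidate coalitions suffices. A coalition outside the list can be shrunk and then exchanged with one on the list.

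**Theorem 4.1.** *ASHG-SCC can be decided in time $\delta^{\vartheta}(2\vartheta W)^{O(\vartheta^2)}n^{O(1)}$. In particular, it is FPT in $\vartheta+W$ if sizes are prescribed, if all lower bounds are equal, or if all upper bounds are equal.*

*Proof.* Compute a minimum vertex cover $C$ in time $2^\vartheta n^{O(1)}$. Put $D=(2\vartheta W+1)^\vartheta$ and $K=2D^3$. We start with shrinking.

**Claim 4.1.** *Every IR coalition $Q$ meeting $C$ has a period $p\in[D]$ with the following property. Whenever $K\le s\le|Q|$ and $s\equiv|Q|\pmod p$, there is an IR set $Q'$ of size $s$ with $Q\cap C\subseteq Q'\subseteq Q$.*

*Proof.* Give each $a\in Q$ the vector $(v_c(a))_{c\in Q\cap C}$. Since $Q$ is IR, the sum of these vectors is non-negative in every coordinate. Lower positive entries, one unit at a time, until the sum is zero.

Consider any zero-sum family of more than $D$ of the lowered vectors. In the order given by Fact 2.2, two of its non-empty partial sums coincide. So it splits into two smaller zero-sum families. Hence $Q$ can be partitioned into zero-sum *blocks* of size at most $D$.

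Call a block *spare* if it avoids $C$. Deleting any spare blocks preserves IR. Indeed, the utility of an agent of $C$ remains at least the corresponding lowered sum, which is zero. The utilities of the other agents depend only on $Q\cap C$.

At most $\vartheta D$ agents lie outside spare blocks. If no size occurs $D$ times among the spare blocks, then $|Q|<\vartheta D+D^3\le K$ and the claim is vacuous. Otherwise, reserve $D$ spare blocks of a common size $p$.

Among any $p$ integers, some non-empty subfamily has a sum divisible by $p$. So all but fewer than $p$ of the unreserved spare blocks can be gathered into *groups* whose sizes are multiples of $p$ and at most $pD$. At most $\vartheta D+2D^2\le K$ agents lie outside the groups.

Delete groups one by one as long as at least $s$ agents remain. If all groups get deleted, exactly $s$ agents remain, since $s\ge K$. Otherwise the excess over $s$ is a multiple of $p$ smaller than $pD$. We remove it by deleting reserved blocks. ◀

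For $p\in[D]$, the *$p$-signature* of an index $j$ consists of its layer and the five numbers

$$\mathrm{lb}(j)\bmod p,\quad \mathrm{ub}(j)\bmod p,\quad \min\{\mathrm{ub}(j)-\mathrm{lb}(j),p\},\quad \min\{\mathrm{lb}(j),K\},\quad \min\{\mathrm{ub}(j),K+D\}.$$

There are $\delta D^{O(1)}$ signatures. Intervals with the same $p$-signature contain the same residues modulo $p$.

**Claim 4.2.** *Let $i<j$ have the same $p$-signature, and let $s_i\in I_i$ and $s_j\in I_j$. There is a multiple $r\ge0$ of $p$ such that $s_j-r\in I_i$ and $s_i+r\in I_j$, and moreover $r=0$ or $s_j-r\ge K$.*

*Proof.* Let $r$ be the least non-negative multiple of $p$ with $s_j-r\le\mathrm{ub}(i)$ and $s_i+r\ge\mathrm{lb}(j)$. If $r=0$, the other two inequalities follow from (1). If $r>0$, minimality leaves two cases.

*Case 1: $s_j-r>\mathrm{ub}(i)-p$.* Then $s_j-r$ is the largest integer congruent to $s_j$ that is at most $\mathrm{ub}(i)$. Since $I_i$ contains this residue, $s_j-r\in I_i$.

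Next, $r<\mathrm{ub}(j)-\mathrm{ub}(i)+p$. Both $r$ and $\mathrm{ub}(j)-\mathrm{ub}(i)$ are multiples of $p$, so $r\le\mathrm{ub}(j)-\mathrm{ub}(i)$. This gives $s_i+r\le\mathrm{ub}(j)$. It also gives $\mathrm{ub}(i)<\mathrm{ub}(j)$, so equality of the signatures forces $\mathrm{ub}(i)\ge K+D$. Hence $s_j-r\ge K$.

*Case 2: $s_i+r<\mathrm{lb}(j)+p$.* Then $s_i+r$ is the smallest integer congruent to $s_i$ that is at least $\mathrm{lb}(j)$, so it lies in $I_j$. As above, $r\le\mathrm{lb}(j)-\mathrm{lb}(i)$, which gives $s_j-r\ge\mathrm{lb}(i)$. Finally, $\mathrm{lb}(i)<\mathrm{lb}(j)$ forces $\mathrm{lb}(i)\ge K$. ◀

For each $p\in[D]$ and each $p$-signature, *mark* the first $\vartheta$ indices with that signature, or all of them if there are fewer. This marks $\delta D^{O(1)}$ indices.

**Claim 4.3.** *If a solution exists, then in some solution every coalition meeting $C$ has a marked index.*

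*Proof.* Choose a solution with the fewest unmarked coalitions meeting $C$, and suppose $\pi_j$ is one. Let $p$ be its period. There are $\vartheta$ marked indices before $j$ with the same $p$-signature. At most $\vartheta-1$ of their coalitions meet $C$, so one of them, $\pi_i$, avoids $C$.

Take $r$ from Claim 4.2 for the sizes $|\pi_i|$ and $|\pi_j|$. There is an IR set $Q'\subseteq\pi_j$ of size $|\pi_j|-r$ containing $\pi_j\cap C$. This is trivial for $r=0$ and follows from Claim 4.1 otherwise.

Make $Q'$ the $i$th coalition and $\pi_i\cup(\pi_j\setminus Q')$ the $j$th. The latter avoids $C$, so it is independent. We obtain a solution with fewer unmarked coalitions meeting $C$, a contradiction. ◀

**Algorithm.** Try every map $\phi$ from $C$ to the marked indices, and put $J=\phi(C)$. The coalitions outside $J$ avoid $C$. So we may replace them by one *pool*, with index $0$, whose size must lie between $\sum_{j\notin J}\mathrm{lb}(j)$ and $\sum_{j\notin J}\mathrm{ub}(j)$. Any such pool can be split back into independent coalitions of admissible sizes.

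For each $a\notin C$, introduce a brick of 0/1 variables $x_{a,j}$ for $j\in J\cup\{0\}$, with local equation $\sum_jx_{a,j}=1$. Fix $x_{a,j}=0$ if $\sum_{c\in\phi^{-1}(j)}v_a(c)<0$.

The global constraints say that each agent of $C$ has non-negative utility, and that the pool and the coalitions in $J$ have admissible sizes. With bounded slack variables in one extra brick, these are at most $2\vartheta+1$ equations with coefficients of absolute value at most $W$. The program is feasible exactly when $\phi$ extends to a solution.

By Fact 2.3, each program takes time $(2\vartheta W)^{O(\vartheta^2)}n^{O(1)}$. There are $(\delta D^{O(1)})^\vartheta$ maps, which gives the stated bound. ∎

Since $\delta\le n$, Theorem 3.2 shows that under ETH the factor $\delta^\vartheta$ cannot be lowered to $\delta^{o(\vartheta/\log\vartheta)}$.

## 5 Tree-Like Preferences and Few Scales

A dynamic program that records all coalition sizes needs $k$ counters. However, coalitions whose union is independent can share a counter, because that union can be cut up arbitrarily. A *bundle* is either a single coalition or a family of coalitions with independent union. We show that the coalitions of some solution can be partitioned into $O(t\sigma)$ bundles.

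**Theorem 5.1.** *ASHG-SCC on preference graphs of treewidth $t$ can be decided in time $W^{O(t)}n^{O(t+\min\{k,\,t\sigma\})}$.*

*Proof.* Put $c=t+1$.

**Claim 5.1.** *Consider at least $27c$ disjoint coalitions, each of size at least $s$, where $s$ is a positive integer. After at most $c$ of them are set aside, the agents of the others can be listed so that*

1. *the list is a concatenation of $2c$ independent blocks, each of size at least $4s$, and*
2. *any $2s$ consecutive agents form an independent set.*

*Proof.* Let $Z$ consist of exactly $s$ agents from each coalition, and take $S,X,Y$ from Fact 2.1. Set aside the coalitions meeting $S$. Restrict $X$ and $Y$ to the agents of the other coalitions. Each of them still has at least $|Z|-cs-2|Z|/3\ge8cs$ agents.

By $c$-colorability, any $4cs$ agents include an independent set of size $4s$. So we can successively remove from $X$ independent sets $P_1,\dots,P_c$ of size $4s$. Partition the rest of $X$ into independent sets $X_1,\dots,X_c$, some possibly empty. In the same way, split $Y$ into $P'_1,\dots,P'_c$ and $Y_1,\dots,Y_c$. The blocks are, in order,

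$$P_1\cup Y_1,\quad P'_1\cup X_1,\quad\dots,\quad P_c\cup Y_c,\quad P'_c\cup X_c.$$

They are independent because no edge joins $X$ and $Y$. In each block, list half of its set $P_i$ or $P'_i$ first and the other half last. Any $2s$ consecutive agents that are not inside one block then lie in some $P_i\cup P'_j$, which is independent. ◀

**Claim 5.2.** *If a solution exists, then the coalitions of some solution can be partitioned into at most $108c\sigma$ bundles.*

*Proof.* Fix a solution and sort its coalitions into families.

- For each scale within distance one of an occupied scale, the coalitions whose size has that scale form a *narrow* family.
- The size of any other coalition has its scale in $[a+2,b-2]$ for two consecutive occupied scales $a<b$. The coalitions belonging to one pair $(a,b)$ form a *gap* family.

There are at most $4\sigma$ families. We rearrange the agents within each family so that it splits into at most $27c$ bundles. A family with at most $27c$ coalitions needs no change, so consider a larger one.

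*Narrow families.* All sizes lie in $[s,2s]$ for some $s$. Apply Claim 5.1 and leave the set-aside coalitions unchanged. Cut the list into consecutive segments with the sizes of the other coalitions. Each segment is independent, hence IR.

The segments inside one block form a bundle, and at most $2c-1$ segments cross a border between blocks. Together with the set-aside coalitions, this gives fewer than $5c$ bundles.

*Gap families.* Put $\lambda=2^{a+1}$ and $\mu=2^b$. All sizes in the family lie between $2\lambda$ and $\mu/2$. No scale strictly between $a$ and $b$ is occupied, so the interval of every coalition in the family contains $[\lambda,\mu]$.

Apply Claim 5.1 with $s=\lambda$, and again leave the set-aside coalitions unchanged. Let $m\ge26c$ be the number of the other coalitions, and let $n_1,\dots,n_{2c}$ be the block sizes. Then $2\lambda m\le\sum_in_i\le\mu m/2$.

Block $i$ can be cut into $r$ parts with sizes in $[\lambda,\mu]$ whenever $\lceil n_i/\mu\rceil\le r\le\lfloor n_i/\lambda\rfloor$. This range is non-empty because $n_i\ge\lambda$ and $\mu\ge2\lambda$. Moreover,

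$$\sum_i\lceil n_i/\mu\rceil\;\le\;\frac m2+2c\;\le\;m\;\le\;2m-2c\;\le\;\sum_i\lfloor n_i/\lambda\rfloor.$$

So the blocks can be cut into exactly $m$ such parts in total. These independent sets replace the $m$ coalitions, and the family splits into at most $3c$ bundles. ◀

**Algorithm.** Let $q=\min\{k,108c\sigma\}$. We look for $q$ bundles, some possibly empty. Try every $r\in[0,q]$, and call the first $r$ bundles *single* and the others *shared*. Define two subsets of $[0,n]^q$.

- $\mathcal A$ contains the size vectors of partitions of $N$ into $q$ possibly empty sets, where the single sets are IR and the shared sets are independent.
- $\mathcal B$ contains the vectors obtained from zero by adding, for each $j\in[k]$, one element of $I_j$ to one coordinate. Each single coordinate may be used at most once.

A vector in $\mathcal A\cap\mathcal B$ yields a solution: cut each shared set into parts of the sizes that were added to its coordinate. Conversely, if a solution exists, then $\mathcal A\cap\mathcal B\neq\emptyset$ for some $r$. This is trivial if $q=k$ and follows from Claim 5.2 otherwise.

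We compute $\mathcal B$ in time $n^{O(q)}$ by processing $j=1,\dots,k$ and storing all reachable vectors.

To compute $\mathcal A$, find a tree decomposition of width $t$ in time $n^{O(t)}$ [3]. Make it nice, with empty root and leaf bags. A state at a node records:

- the bundle of each agent in the bag;
- for each agent $a$ in the bag, its utility $u_a$ from the forgotten agents of its bundle;
- the number of forgotten agents in each bundle.

We compute the reachable states from the leaves upward.

*Leaf nodes.* All counters are zero.

*Introduce nodes.* The new agent $a$ takes any bundle. We set $u_a=0$, as $a$ has no forgotten neighbor.

*Forget nodes.* Let $a$ be the forgotten agent, and let $F$ be the set of other bag agents in its bundle. Discard the state if $u_a+\sum_{b\in F}v_a(b)<0$, or if the bundle is shared and $a$ has a neighbor in $F$. Otherwise, add $v_b(a)$ to $u_b$ for each $b\in F$ and increase the bundle's counter by one.

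*Join nodes.* Combine two states with the same assignment of the bag by adding their utilities and their counters.

Each edge is processed exactly once, namely when its first endpoint is forgotten. The other endpoint is then still in the bag. So every agent is tested with its full utility, and every edge inside a shared set is detected. The counter vectors at the root therefore form exactly $\mathcal A$.

A node has at most $q^{t+1}(2nW+1)^{t+1}(n+1)^q$ states, and the work per node is polynomial in this bound. Since $q\le n$, the running time follows. ∎

Recalling that $\sigma\le1+\log_2n$, we obtain the following.

**Corollary 5.2.** *For unary weights, ASHG-SCC is in XP for $t+\sigma$. In particular, it is in XP for the treewidth alone if sizes are balanced or all coalitions share one interval. For arbitrary size bounds, it can be decided in time $W^{O(t)}n^{O(t\log n)}$.*

The corollary also covers the friend-oriented preferences of [18], by valuing friends at $n$ and enemies at $-1$.

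## 6 Conclusions

The vertex cover and treewidth algorithms of Fioravantes et al. extend to arbitrarily many size-constrained coalitions, provided the size intervals have small nesting depth or few scales, respectively. Under ETH, the exponent $\vartheta$ of $\delta$ is optimal up to a logarithmic factor. The same holds for the linear dependence of the exponent on $\sigma$ at any fixed treewidth bound of at least 9.

Both logarithmic gaps come from Fact 2.4, and closing them remains open. Also, our anchors contain long paths, so Theorem 3.3 says nothing about treedepth. Is ASHG-SCC with binary valuations in XP for the treedepth alone?
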